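# Adaptive estimation of linear functionals of a Lévy measure: a smaller oracle bound and faster rates for the small jumps

Claude

*Autonomous unpublished manuscript*

## Abstract

A driftless pure jump Lévy process with finite variation and finite second moments is observed at low frequency. We estimate linear functionals of $\mu(dx)=x\nu(dx)$ with a band-limited kernel and a data driven bandwidth. Given prior bounds on the derivatives of the characteristic exponent, we prove an oracle inequality whose variance term is the minimum of the term obtained by Kappus and a new one. For truncated power variations and characteristic functions of exact order $|u|^{-\beta}$, $\beta\ne1$, the number $2\beta+1$ in the exponent of the rate is replaced by a number between $\max(\beta,2\beta-1)$ and $2\beta$, according to the regularity of $\mu$. In the nonparametric regime we prove matching lower bounds in two cases: for adaptive estimation under the highest regularity, and under lower regularity for certain asymmetric functionals when $\beta>4$.

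## 1 Introduction

In models with jumps, many quantities of interest are linear functionals of the Lévy measure $\nu$. Examples are the intensity of jumps of a given size, the expected total variation and the variance contributed by the upward jumps.

With high frequency data, such quantities can be read off from the increments. At a fixed observation distance they have to be recovered from the characteristic function $\varphi$ of the increments, which leads to an inverse problem of deconvolution type. For this setting, see [14, 4, 15, 19].

Kappus ([9, Theorem 3.3], see also [10, Theorem 4.3]) proved an oracle inequality for a general functional $\theta=\langle f,\mu\rangle$ of $\mu(dx)=x\nu(dx)$. Up to logarithms, her penalty at bandwidth $1/m$ is the deconvolution variance $\sigma_m^2/n$. It gives the right polynomial rates for the usual functionals supported away from zero. We show that it does not do so for functionals which measure the small jumps.

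Our main result, Theorem 3.1, holds in the model of [9], for band-limited kernels. With polynomially many bandwidths, it gives her oracle bound with the penalty
$$\frac{\log n}{n}\,(\sigma_m^2\wedge\tau_m^2).$$
The new term $\tau_m$ requires no prior information beyond that used in [9]. It can take advantage of a known regularity bound on $\mu$.

To see the gain, consider $\int|x|^p\nu(dx)$, smoothly truncated at large jumps, and its one-sided versions. Let $|\varphi(u)|\asymp(1+|u|)^{-\beta}$ with $\beta\neq1$, and let $\mu$ have regularity $\alpha\in[0,\frac12]$ in the sense of (2.3) below. Put
$$\gamma:=2\beta-2\alpha(\beta\wedge1).\tag{1.1}$$
For $2p<\gamma$ we obtain the squared risk $(\log n/n)^{2p/\gamma}$, while $\sigma_m$ leads to $n^{-2p/(2\beta+1)}$. Given the radius of the class, neither $\alpha$ nor $\beta$ has to be known. For $\alpha=\frac12$ and functionals other than polynomial moments, the exponent is minimax and the logarithm is a necessary cost of adaptation. For $\alpha<\frac12$, $\beta>4$ and one-sided functionals with $p$ not an odd integer, the rate is minimax including the logarithm.

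The estimator of [9] follows Neumann [13] and truncates the empirical characteristic function at about $n^{-1/2}$. For $\alpha>0$, the rates above use frequencies at which $|\varphi|$ is polynomially smaller than this. We reach them by averaging the empirical characteristic function over windows chosen from the data, taking a continuous logarithm, and correcting the bias of the averaging on a second sample.

The closest work on behaviour at the origin is that of Trabs [18]. He estimates the jump of the density of $\mu$ at zero, and jumps of its derivatives, from option prices. In that observation scheme, under additional smoothness, he finds exponents of the same form as ours for $\alpha=\frac12$, $\beta>1$. Integrating the distinguished logarithm against weights which cancel bias terms is taken from [1, 18]. Decay of $\mathcal F\mu$ is used by Nickl and Reiß [15] for a Donsker theorem away from zero. Phase unwrapping [8], one-step correction and the median of means [12] are standard devices. The last one removes the exponential moment condition of [9].

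Section 2 contains the model, the estimators for a fixed bandwidth, and the rates. Section 3 treats adaptation. The proofs are in Section 4.

## 2 Estimation of linear functionals in the Lévy model

### 2.1 Statistical model and assumptions

We observe the increments $Z_j=X_j-X_{j-1}$, $j=1,\dots,2n$, of a Lévy process $X$. We write $\mathcal F\mu(u)=\int e^{iux}\mu(dx)$ and $K_h=h^{-1}K(\cdot/h)$.

**2.1 Assumptions.**

(A1) $\int(|x|+x^2)\nu(dx)<\infty$, and $Z_1$ has characteristic function $\varphi=e^\Psi$ with $\Psi(u)=\int(e^{iux}-1)\nu(dx)$.

(A2) For known $\bar C_1\in(0,\infty]$ and $\bar C_2\in(0,\infty)$,
$$C_1:=\|\Psi''\|_1+\|\Psi'\|_2^2\le\bar C_1,\qquad C_2:=\|\Psi''\|_\infty+\|\Psi'\|_\infty^2\le\bar C_2 .$$

(A3) $f$ is a real integrable function or a real compactly supported distribution, and $\theta=\langle f,\mu\rangle$ is well defined. The kernel $K$ is real, and $\mathcal FK$ is bounded and vanishes outside $[-\pi,\pi]$.

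Assumption (A1) is the model of [9], and $C_1,C_2$ are the constants used there, up to universal factors. Let
$$W_m(u):=\mathcal Ff(-u)\,\mathcal FK(u/m).$$
Since $\Psi'=i\mathcal F\mu$, the smoothed functional is
$$\theta_m:=\langle f,K_{1/m}*\mu\rangle=\frac1\pi\operatorname{Re}\int_0^{\pi m}W_m\,\mathcal F\mu\,du=\frac1\pi\operatorname{Im}\int_0^{\pi m}W_m\Psi'\,du .\tag{2.1}$$
If $W_m\in C^1(\mathbb R)$, then $W_m(\pi m)=0=\Psi(0)$, and hence
$$\theta_m=-\frac1\pi\operatorname{Im}\int_0^{\pi m}W_m'\Psi\,du .\tag{2.2}$$

**2.2 Definition.** A partition $\mathcal I$ of $[0,\infty)$ into cells $I=[t_k,t_{k+1})$ is *admissible* if every cell satisfies
$$\frac1n\le|I|<\infty,\qquad |I|\int_I|\Psi'|^2\,du\le1 .$$
We denote by $\mathcal I(m)$ the set of cells which meet $[0,\pi m)$.

For $n\ge\bar C_2$, cells of length $\bar C_2^{-1/2}$ are always admissible. Longer cells are available if, for some $\alpha\in[0,\frac12]$ and $R\ge1$,
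$$\int_t^\infty|\Psi'|^2du\le R(1+t)^{-2\alpha}\qquad\text{for all }t\ge0 .\tag{2.3}$$
For $n\ge R$, the partition $\mathcal I_\alpha$ given by $t_0=0$ and $t_{k+1}=t_k+(1+t_k)^{2\alpha}/R$ is then admissible.

With a suitable $R$, condition (2.3) holds on Sobolev balls of index $\alpha$. It holds with $\alpha=0$ if $C_1<\infty$, and with $\alpha=\frac12$ if $\mu$ has a density of bounded variation.

### 2.2 Estimation procedure and risk bounds

Fix $\mathcal M=\{1,\dots,m_n\}$ and a partition $\mathcal I$. Put
$$\Lambda:=\lceil\log(20n^6m_n)\rceil,\qquad\varepsilon:=\sqrt{\Lambda/n},\qquad\hat\varphi_n(u):=\frac1n\sum_{j=1}^ne^{iuZ_j}.$$
From $Z_{n+1},\dots,Z_{2n}$ form $8\Lambda$ disjoint blocks of size $\lfloor n/(8\Lambda)\rfloor$. For a real function $Y$, let $\operatorname{Med}(Y)$ be a median of the block averages of the $Y(Z_j)$.

For a function $a$ on $[0,\infty)$, let
$$\|a\|_*:=\bar C_1^{1/2}\|a\|_2\wedge\bar C_2^{1/2}\|a\|_1,$$
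the first term being omitted if $\bar C_1=\infty$. Up to a constant, the variance term of [9] is $\sigma_m^2$, where
$$\sigma_m:=\|W_m/\varphi\|_* .$$
Our first estimator is a variant of hers.

**2.3 Definition.** Let $\bar\varphi(u):=\hat\varphi_n(\lfloor nu\rfloor/n)$, $G:=\mathbf 1\{|\bar\varphi|\ge3\varepsilon\}/\bar\varphi$ and $H:=1/(|\bar\varphi|\vee3\varepsilon)$. Set
$$Y_m^{(1)}(x):=\frac1\pi\operatorname{Re}\int_0^{\pi m}W_m(u)G(u)\,xe^{iux}du,\qquad s_m^{(1)}:=4\varepsilon\|W_mH\|_* .$$

The second estimator is based on (2.2) and on the averages
$$\hat\varphi_J:=\frac1{|J|}\int_J\hat\varphi_n(u)\,du .$$
Their variance is governed by the concentration of $Z_1$. For a cell $I$, define
$$Q_I:=\varepsilon^2\vee\max_{k\in\mathbb Z}\mathbb P(\lfloor|I|Z_1\rfloor=k),\qquad
\hat Q_I:=3\varepsilon^2+\frac2n\max_{k\in\mathbb Z}\#\{j\le n:\lfloor|I|Z_j\rfloor=k\}.$$

**2.4 Definition.** An integer $N$ with $100\le N\le n$ is *acceptable* for $I$ if, when $I$ is cut into $N$ intervals $J$ of equal length, each of them satisfies
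$$|\hat\varphi_J|\ge6\varepsilon N\hat Q_I^{1/2}.\tag{2.4}$$
If $W_m\notin C^1(\mathbb R)$, or if some $I\in\mathcal I(m)$ has no acceptable integer, put $s_m^{(2)}:=\infty$.

Otherwise cut each $I\in\mathcal I(m)$ into $\hat N_I$ pieces, where $\hat N_I$ is the largest acceptable integer. Number all pieces $J_1,J_2,\dots$ from left to right. With $\hat\varphi_{J_0}:=1$ and the principal logarithm, let
$$\hat\Psi(u):=\sum_{i=1}^k\operatorname{Log}\frac{\hat\varphi_{J_i}}{\hat\varphi_{J_{i-1}}}\qquad(u\in J_k),$$
and set
$$Y^{(2)}_m(x):=-\frac1\pi\operatorname{Im}\int_0^{\pi m}W_m'(u)\Big(\hat\Psi(u)+e^{iux-\hat\Psi(u)}-1\Big)du,$$
$$s_m^{(2)}:=5\sum_{I\in\mathcal I(m)}\frac{|I|^{1/2}\|W_m'\|_{L^2(I)}}{\hat N_I}.$$
Finally, let $s_m:=s_m^{(1)}\wedge s_m^{(2)}$ and $\hat\theta_m:=\operatorname{Med}(Y_m^{(i)})$, where $i$ is the first index with $s_m^{(i)}=s_m$.

The relative noise level on a cell and the new variance term are
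$$\delta_I:=\frac{\varepsilon\,Q_I^{1/2}}{\inf_I|\varphi|},\qquad
\tau_m:=\sum_{I\in\mathcal I(m)}\frac{(|I|Q_I)^{1/2}}{\inf_I|\varphi|}\,\|W_m'\|_{L^2(I)} .\tag{2.5}$$
This definition of $\tau_m$ applies if $W_m\in C^1(\mathbb R)$ and $\delta_I\le1/2500$ for all $I\in\mathcal I(m)$. Otherwise $\tau_m:=\infty$.

There are two differences from $\sigma_m$. The derivative $W_m'$, which replaces $W_m$, decays faster when $f$ is singular only at zero. Moreover, $|\varphi|$ is compared with $\varepsilon Q_I^{1/2}$, which can be much smaller than $n^{-1/2}$ on long cells.

**2.5 Theorem.** *Let (A1)–(A3) hold, let $\mathcal I$ be admissible, and let $n\ge8\Lambda\vee\bar C_2$. With probability at least $1-n^{-3}$, for all $m\in\mathcal M$,*
$$|\hat\theta_m-\theta_m|\le s_m\le130\,\varepsilon\,(\sigma_m\wedge\tau_m).$$

The numerical constants have not been optimized.

### 2.3 Rates of convergence

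Fix $p>0$, real numbers $c_+,c_-$, and a real $\xi\in C_c^\infty(\mathbb R)$ equal to one near zero. Define $f_0$ by $xf_0(x)=c_\pm|x|^p$ for $\pm x>0$, and let $f:=f_0\xi$. Then
$$\theta=c_+\int_0^\infty x^p\xi(x)\,\nu(dx)+c_-\int_{-\infty}^0|x|^p\xi(x)\,\nu(dx).\tag{2.6}$$

Fix an integer $\bar b\ge1$. Let $K^0$ be real and even, with $\mathcal FK^0$ smooth, supported in $[-\pi,\pi]$ and equal to one near zero. We use the kernel
$$K:=\sum_{i=0}^{\bar b}a_iK^0_{2^i},\qquad\sum_ia_i=1,\qquad\sum_ia_i2^{i(p+j)}=0\quad(j=0,\dots,\bar b-1).\tag{2.7}$$
The coefficients solve a nonsingular Vandermonde system. In all rate results we take $m_n=\lceil n^{1/(2p)}\rceil$, $\bar C_1=\infty$ and $\bar C_2=R$.

**2.6 Definition.** Let $R\ge1$, $\alpha\in[0,\frac12]$, $\beta\in(0,R]\setminus\{1\}$ and $b\in[0,\bar b]$. The class $\mathcal N=\mathcal N(\alpha,\beta,b,R)$ consists of the measures $\mu$ with the following properties.

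(i) (A1) and (2.3) hold, and $C_2\le R$.

(ii) $R^{-1}\le(1+|u|)^\beta|\varphi(u)|\le R$ for all $u$.

(iii) If $b>0$, then $\mu$ has a density $g$, and there are polynomials $P_\pm$ of degree less than $b$ with $|g(x)-P_\pm(x)|\le R|x|^b$ for $\pm x>0$.

Let $\gamma$ be given by (1.1). We first bound the approximation error, then the new variance term.

**2.7 Lemma.** *There is a constant $C_*$, depending only on $f,K,R$, such that for all $\mu\in\mathcal N$ and $m\ge1$,*
$$|\theta|\le C_*,\qquad|\theta-\theta_m|\le C_*m^{-p-b}.$$

**2.8 Lemma.** *Use the partition $\mathcal I_{\alpha'}$, where $\alpha'\ge0$ and $\alpha-\frac1{2\Lambda}\le\alpha'\le\alpha$. There are $c,C>0$, depending only on $f$, $K$ and the class, such that for $\mu\in\mathcal N$ and all $m\in\mathcal M$ with $\varepsilon m^{\gamma/2}\le c$,*
$$\tau_m\le C\int_0^{m}(1+u)^{\gamma/2-p-1}du .$$

**2.9 Theorem.** *Use $\mathcal I_\alpha$, or any partition from Lemma 2.8. There are deterministic $m^*=m_n^*\in\mathcal M$ such that*
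$$\sup_{\mu\in\mathcal N}\Big\{\sup_{k\ge m^*}|\theta-\theta_k|^2+\varepsilon^2\tau_{m^*}^2\Big\}=O(r_n),$$
*with $r_n$ given by the following table.*

| | $2p<\gamma$ | $2p=\gamma$ | $2p>\gamma$ |
|---|---|---|---|
| $r_n$ | $\big(\frac{\log n}{n}\big)^{\frac{2p+2b}{\gamma+2b}}$ | $\frac{(\log n)^3}{n}$ | $\frac{\log n}{n}$ |

For the lower bounds, let $\mu_0$ belong to the variance gamma process with
$$\nu_0(dx)=\frac{\beta e^{-|x|}}{2|x|}\,dx,\qquad\varphi_0(u)=(1+u^2)^{-\beta/2}.$$

**2.10 Theorem.** *Let $2p<\gamma$ and let $R$ be sufficiently large. Infima are taken over all estimators $T_n$ based on $Z_1,\dots,Z_{2n}$.*

*(i) Let $\alpha=\frac12$, and suppose that $xf_0(x)$ is not a polynomial. Then*
$$\liminf_{n\to\infty}\;n^{\frac{2p+2b}{\gamma+2b}}\inf_{T_n}\sup_{\mu\in\mathcal N}\mathbb E_\mu|T_n-\theta|^2>0 .$$
*Moreover, if $\mathbb E_{\mu_0}|T_n-\theta|^2=O(n^{-\eta}r_n)$ for some $\eta>0$, then*
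$$\liminf_{n\to\infty}\;r_n^{-1}\sup_{\mu\in\mathcal N}\mathbb E_\mu|T_n-\theta|^2>0 .$$

*(ii) Let $\alpha<\frac12$, $b=0$, $\beta>4$ and $c_+\ne c_-$, and suppose that $p$ is not an odd integer. Then*
$$\liminf_{n\to\infty}\;r_n^{-1}\inf_{T_n}\sup_{\mu\in\mathcal N}\mathbb E_\mu|T_n-\theta|^2>0 .$$

Part (ii) shows that the dependence on $\alpha$ belongs to the problem itself. The alternatives in its proof leave $|\varphi|$ unchanged and turn the phase once around the circle within a short frequency window. We do not claim optimality in the remaining cases with $\alpha<\frac12$, nor for the logarithms when $2p\ge\gamma$.

**Examples**

(i) Gamma and driftless variance gamma processes belong to the classes with $\alpha=\frac12$, for their decay index $\beta\neq1$ and large $R$. Here $\gamma=\max(\beta,2\beta-1)$.

(ii) If $xf_0$ is not a polynomial, formula (4.5) below gives $|\mathcal Ff(u)|\asymp|u|^{-p}$ at infinity. Hence $\sigma_m^2\ge cm^{2\beta+1-2p}$ for large $m$, even if $\bar C_1<\infty$. Balancing this against Lemma 2.7 gives at best the exponent with $2\beta+1$ in place of $\gamma$. For the truncated total variation ($p=1$, $c_\pm=1$), with $\beta=2$ and $b=0$, the rates are as follows, up to logarithms.

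| variance term of [9] | $\alpha=0$ | $\alpha=\frac12$ |
|---|---|---|
| $n^{-2/5}$ | $n^{-1/2}$ | $n^{-2/3}$ |

(iii) For the truncated upside variance ($p=2$, $c_+=1$, $c_-=0$), with $\beta>4$, $b=0$ and $\alpha<\frac12$, the minimax risk has exact order $(\log n/n)^{2/(\beta-\alpha)}$.

(iv) For $b=0$ and $2p<\gamma$, we have $|\varphi(m^*)|\asymp(\log n/n)^{\beta/\gamma}$. This is polynomially smaller than $n^{-1/2}$ whenever $\alpha>0$.

## 3 Adaptive estimation

### 3.1 The problem at hand

We return to a general functional. The best bandwidth depends on $\sigma_m$, $\tau_m$ and
$$B_m:=\max_{k\in\mathcal M,\;k\ge m}|\theta_k-\theta_m| ,$$
all of which are unknown. Even the range of $m$ in which $\tau_m$ is finite is unknown. Theorem 2.5 resolves this, because the observable bound $s_m$ is valid for every $m$, inside that range or not.

### 3.2 Adaptive estimation procedure and oracle bound

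We use a comparison rule of the type found in [11, 7, 9]:
$$A(m):=\max_{k\in\mathcal M,\;k\ge m}\big(|\hat\theta_k-\hat\theta_m|-s_k-s_m\big)_+,\qquad\hat m:=\operatorname*{arg\,min}_{m\in\mathcal M}\{A(m)+s_m\},$$
taking the smallest minimizer. Let $\hat\theta$ be the projection of $\hat\theta_{\hat m}$ onto $[-n,n]$. The main result is the following.

**3.1 Theorem.** *Let (A1)–(A3) hold, let $\mathcal I$ be admissible, and let $n\ge8\Lambda\vee\bar C_2\vee|\theta|$. With probability at least $1-n^{-3}$,*
$$|\hat\theta-\theta|\le|\theta-\theta_{m_n}|+3\min_{m\in\mathcal M}\big\{B_m+130\,\varepsilon(\sigma_m\wedge\tau_m)\big\}.$$
*Consequently, with a universal constant $C$,*
$$\mathbb E|\hat\theta-\theta|^2\le C\min_{m\in\mathcal M}\Big\{|\theta-\theta_{m_n}|^2+B_m^2+\frac{\log(nm_n)}{n}(\sigma_m^2\wedge\tau_m^2)\Big\}+\frac4n .$$

The penalty in [9, Theorem 3.3] is $n^{-1}(\log n)\sigma_m^2$, enlarged by further logarithmic weights and an additional term. For band-limited kernels and polynomial $m_n$, our estimator therefore satisfies her bound up to a constant: take cells of length $\bar C_2^{-1/2}$ and discard $\tau_m$.

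For the functionals (2.6), the partition can also be chosen from the data.

**3.2 Theorem.** *Consider the setting of Section 2.3.*

*(i) With the partition $\mathcal I_\alpha$, the estimator $\hat\theta$ does not depend on $\beta$ or $b$, and*
$$\sup_{\mu\in\mathcal N}\mathbb E_\mu|\hat\theta-\theta|^2=O(r_n).$$

*(ii) There is one estimator $\theta^*$, depending only on $f,K,R$, which attains $O(r_n)$ on every class $\mathcal N(\alpha,\beta,0,R)$ and on every class $\mathcal N(\frac12,\beta,b,R)$.*

For large $R$, the measure $\mu_0$ belongs to $\mathcal N(\frac12,\beta,\bar b,R)$. Under the conditions of Theorem 2.10(i), no estimator which attains our rate for $\bar b$ can therefore avoid the logarithm for any $b<\bar b$.

## 4 Proofs

### 4.1 Proof of Theorem 2.5

#### 4.1.1 Preliminaries

Note that $\Lambda\ge3$, $n\ge24$ and $\varepsilon^2\le\frac18$.

**4.1 Lemma** (Bernstein's inequality, see [2, Section 2.8]). *The average of $n$ i.i.d. centered real variables, bounded in modulus by $M$ and with variance at most $v$, exceeds $\sqrt{2v}\,\varepsilon+M\varepsilon^2/3$ in modulus with probability at most $2e^{-\Lambda}$.*

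We use two consequences. For i.i.d. complex variables of modulus at most one and second moment at most $v$, treat real and imaginary parts separately. Outside an event of probability $4e^{-\Lambda}$, the average then differs from its mean by at most
$$\sqrt{2v}\,\varepsilon+0.95\,\varepsilon^2.\tag{4.1}$$
Outside an event of probability $2e^{-\Lambda}$, the empirical frequency $\hat q$ of a set of probability $q$ satisfies
$$|\hat q-q|\le\tfrac12q+\tfrac43\varepsilon^2 .\tag{4.2}$$

**4.2 Lemma.** *Let $Y$ depend only on the first sample. Conditionally on that sample, with probability at least $1-e^{-\Lambda}$,*
$$|\operatorname{Med}(Y)-\mathbb EY(Z_{2n})|\le8\varepsilon\,(\operatorname{Var}Y(Z_{2n}))^{1/2}.$$

*Proof.* Each block has at least $n/(16\Lambda)$ elements. By Chebyshev's inequality, its average violates the bound with probability at most $\frac14$. By Hoeffding's inequality, at least half of the $8\Lambda$ averages do so with probability at most $e^{-\Lambda}$. ∎

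The next lemma uses Gallagher's argument for the large sieve [6].

**4.3 Lemma.** *For every cell $I$ and $a\in L^2(I)$,*
$$\mathbb E\Big|\int_Ia(u)e^{iuZ_1}du\Big|^2\le4\pi|I|Q_I\|a\|_2^2 .$$

*Proof.* Let $\ell=|I|$, let $u_0$ be the midpoint of $I$, and put $F(x)=\int_Ia(u)e^{i(u-u_0)x}du$. On $E_k=[k/\ell,(k+1)/\ell)$,
$$\sup_{E_k}|F|^2\le\ell\int_{E_k}|F|^2+2\int_{E_k}|FF'| .$$
Multiply by $\mathbb P(Z_1\in E_k)\le Q_I$ and sum over $k$. By Plancherel's theorem, $\|F\|_2^2=2\pi\|a\|_2^2$ and $\|F'\|_2\le\frac\ell2\|F\|_2$. The claim follows from the Cauchy–Schwarz inequality. ∎

#### 4.1.2 Auxiliary results

Write $\varphi_J=|J|^{-1}\int_J\varphi$.

**4.4 Lemma.** *There is an event $\Omega_0$ of probability at least $1-n^{-3}$ on which the following hold.*

*(a) $|\bar\varphi-\varphi|\le3\varepsilon$ on $[0,\pi m_n]$.*

*(b) $Q_I\le\hat Q_I\le10Q_I$ for all $I\in\mathcal I(m_n)$.*

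*(c) $|\hat\varphi_J-\varphi_J|\le6\varepsilon(NQ_I)^{1/2}$ for all $I\in\mathcal I(m_n)$, all $N\le n$ and each of the $N$ equal pieces $J$ of $I$.*

*(d) The bound of Lemma 4.2 holds for all $Y_m^{(i)}$ which are defined.*

*Proof.* There are at most $4nm_n$ relevant grid points $k/n$, and at most $4nm_n$ relevant cells.

For (a), apply (4.1) with $v=1$ at the grid points, which gives an error of at most $2\varepsilon$. Between grid points, $\varphi$ changes by at most $\bar C_2^{1/2}/n\le\varepsilon$.

For the lower bound in (b), apply (4.2) to a most probable interval $E_k$. For the upper bound, enumerate the $E_k$ and merge them successively, closing a group as soon as its probability reaches $1/n$. Including the remainder, this gives at most $n+1$ groups, each of probability at most $Q_I+1/n\le\frac43Q_I$. By (4.2), their frequencies are at most $\frac{10}3Q_I$. Thus $\hat Q_I\le3Q_I+\frac{20}3Q_I\le10Q_I$.

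For (c), Lemma 4.3 with $a=\mathbf 1_J/|J|$ allows $v=4\pi NQ_I$ in (4.1). Now use $\varepsilon\le Q_I^{1/2}$ and $\sqrt{8\pi}+0.95<6$.

Including (d), the total failure probability is at most
$$\Big(4nm_n\big[4+2(n+2)+2n(n+1)\big]+2m_n\Big)e^{-\Lambda}\le20n^3m_ne^{-\Lambda}\le n^{-3}.\qquad∎$$

**4.5 Lemma.** *On $\Omega_0$, the following hold for $m\in\mathcal M$ and $I\in\mathcal I(m)$.*

*(i) If $s_m^{(2)}<\infty$, then $|\Psi-\hat\Psi|\le3\hat N_I^{-1/2}$ on $I$.*

*(ii) If $\delta_I\le1/2500$, then $I$ has an acceptable integer, and $1/\hat N_I\le26\,\delta_I$.*

*Proof.* Let $J$ be one of $N\ge100$ equal pieces of $I$, and put $t=N^{-1/2}\le0.1$. For $u,v$ in the closure $\bar J$, admissibility gives
$$|\Psi(u)-\Psi(v)|\le\Big(|J|\int_I|\Psi'|^2\Big)^{1/2}\le t.$$
Therefore
$$|\varphi_J/\varphi(u)-1|\le e^t-1\le1.06\,t\qquad(u\in\bar J).\tag{4.3}$$

(i) Take $N=\hat N_I$. By (2.4), (b) and (c), we have $|\varphi_J/\hat\varphi_J-1|\le t$. The function
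$$D_J(u):=\operatorname{Log}(\varphi_J/\hat\varphi_J)-\operatorname{Log}(\varphi_J/\varphi(u))$$
is continuous on $\bar J$. Since $|\operatorname{Log}(1+z)|\le|z|/(1-|z|)$, it satisfies $|D_J|\le3t\le0.3$. Now $\Psi-D_J$ is a continuous logarithm of the constant $\hat\varphi_J$, so it is a constant $L_J$.

If $u$ is the common endpoint of $J_{k-1}$ and $J_k$, then
$$|L_{J_k}-L_{J_{k-1}}|=|D_{J_{k-1}}(u)-D_{J_k}(u)|\le0.6<\pi .$$
This also applies when the two pieces lie in different cells. Hence $L_{J_k}-L_{J_{k-1}}=\operatorname{Log}(\hat\varphi_{J_k}/\hat\varphi_{J_{k-1}})$. Likewise $L_{J_1}=-D_{J_1}(0)=\operatorname{Log}\hat\varphi_{J_1}$. By induction, $\hat\Psi=L_J$ on each piece $J$, which means $\Psi-\hat\Psi=D_J$.

(ii) Take $N=\lfloor1/(25\delta_I)\rfloor\ge100$. Since $\delta_I\ge\varepsilon^2$, we also have $N\le n$. Moreover $\inf_I|\varphi|\ge25\,\varepsilon NQ_I^{1/2}$. By (4.3), (c) and (b),
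$$|\hat\varphi_J|\ge0.89\inf_I|\varphi|-0.6\,\varepsilon NQ_I^{1/2}\ge21\,\varepsilon NQ_I^{1/2}\ge6\varepsilon N\hat Q_I^{1/2}.$$
So $N$ is acceptable, and $1/\hat N_I\le1/N\le26\delta_I$. ∎

#### 4.1.3 Completion of the proof

*Proof of Theorem 2.5.* We work on $\Omega_0$. Expectations and variances refer to $Z=Z_{2n}$, with the first sample fixed.

Consider the first estimator. By (a),
$$|G|\le H\le2/|\varphi|,\qquad|G\varphi-1|\le3\varepsilon H .$$
Since $\mathbb E[Ze^{iuZ}]=\varphi(u)\mathcal F\mu(u)$, formula (2.1) and (A2) give
$$|\mathbb EY^{(1)}_m(Z)-\theta_m|\le\frac{3\varepsilon}\pi\int_0^{\pi m}|W_m|H|\Psi'|\,du\le\frac{3\varepsilon}\pi\|W_mH\|_* .$$
Next, $|\varphi''|\le|\Psi''|+|\Psi'|^2$, so $\|\varphi''\|_1\le\bar C_1$ and $\|\varphi''\|_\infty\le\bar C_2$. With $a=|W_m|H$,
$$\pi^2\operatorname{Var}Y_m^{(1)}(Z)\le\iint a(u)a(v)|\varphi''(u-v)|\,du\,dv\le\|W_mH\|_*^2 .$$
By (d) and $11/\pi<4$,
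$$|\operatorname{Med}(Y_m^{(1)})-\theta_m|\le s_m^{(1)}\le8\varepsilon\sigma_m .\tag{4.4}$$

Now suppose that $s_m^{(2)}<\infty$, and write $S=s_m^{(2)}/5$ and $D=\Psi-\hat\Psi$. By (2.2),
$$\mathbb EY_m^{(2)}(Z)-\theta_m=-\frac1\pi\operatorname{Im}\int_0^{\pi m}W_m'\,(e^D-1-D)\,du .$$
On $I$, Lemma 4.5(i) gives $|e^D-1-D|\le|D|^2\le9/\hat N_I$. By the Cauchy–Schwarz inequality on each cell, the bias is at most $9S/\pi$.

By (2.4) and (b), $|e^{-\hat\Psi}|\le(6\varepsilon\hat N_IQ_I^{1/2})^{-1}$ on $I$. Minkowski's inequality and Lemma 4.3 yield
$$8\varepsilon\big(\operatorname{Var}Y_m^{(2)}(Z)\big)^{1/2}\le\frac{8\varepsilon}{\pi}\sum_{I\in\mathcal I(m)}\frac{(4\pi|I|Q_I)^{1/2}\|W_m'\|_{L^2(I)}}{6\varepsilon\hat N_IQ_I^{1/2}}=\frac{8S}{3\sqrt\pi}.$$
Since $9/\pi+8/(3\sqrt\pi)<5$, (d) gives $|\operatorname{Med}(Y_m^{(2)})-\theta_m|\le s_m^{(2)}$.

Finally, if $\tau_m<\infty$, then Lemma 4.5(ii) shows that $s_m^{(2)}\le130\,\varepsilon\tau_m$. Together with (4.4), this proves the theorem. ∎

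### 4.2 Rate results

We use two classical facts. If $\zeta\in C_c^\infty(\mathbb R)$ equals one near zero and $p>0$, then [5, Section 2.8]
$$\int_0^\infty y^{p-1}\zeta(y)e^{ity}dy=\Gamma(p)e^{i\pi p/2}t^{-p}(1+o(1))\qquad(t\to\infty).\tag{4.5}$$
Esseen's inequality [16, Chapter 1] states that, with a universal $C$ and for all $\ell>0$,
$$\sup_x\mathbb P(x\le Z_1\le x+1/\ell)\le\frac C\ell\int_{-\ell}^\ell|\varphi(u)|\,du .\tag{4.6}$$

*Proof of Lemma 2.7.* For $t>0$,
$$\int\frac{t^2x^2}{1+t^2x^2}\,\nu(dx)=-\int_0^\infty e^{-v}\log|\varphi(tv)|\,dv .$$
Subtract this identity from the one at $2t$. By Definition 2.6(ii), the difference on the right is at most $2\log R+R\log2$. The difference of the integrands on the left is nonnegative, and is at least $0.3$ for $\frac12\le|tx|\le1$. Hence
$$\sup_{r>0}\nu(\{r/2\le|x|\le r\})\le C .\tag{4.7}$$
Together with $\int x^2\nu(dx)\le R$, this bounds $|\theta|$ and $|\mu|(\mathbb R)$.

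The kernel $K$ is a Schwartz function with integral one and vanishing moments of all positive orders. Put $\rho=f_0-f_0*K$. For $|x|\le1$ we have $|\rho(x)|\le C(1+|x|^{p-1})$. Taylor expansion of $f_0(x-y)$ on $|y|\le|x|/2$, and the rapid decay of $K$ outside this set, show that $\rho$ decays faster than any power at infinity.

The same statements hold for $\rho^0=f_0-f_0*K^0$. By homogeneity, $\rho=\sum_ia_i2^{i(p-1)}\rho^0(\cdot/2^i)$. So (2.7) gives
$$\int_0^\infty x^j\rho(x)\,dx=\int_{-\infty}^0x^j\rho(x)\,dx=0\qquad(0\le j<\bar b).\tag{4.8}$$

Let $h=1/m$ and $f_1=f_0(1-\xi)$. This function is smooth, and its derivative of order $\lceil p+\bar b\rceil$ is bounded. Thus $\|f_1-f_1*K_h\|_\infty\le Ch^{p+\bar b}$. As $K$ is even,
$$\theta-\theta_m=\int(f-f*K_h)\,d\mu=h^{p-1}\int\rho(x/h)\,\mu(dx)+O(h^{p+\bar b}).$$
For $b=0$, use $|y\rho(y)|\le C(|y|^{p\wedge1}\wedge|y|^{-1})$ and sum (4.7) over dyadic shells. This bounds the first term by $Ch^p$. For $b>0$, (4.8) allows us to subtract $P_\pm$ from $g$ on the two half-lines. The first term is then at most $Rh^{p+b}\int|\rho(y)|(1+|y|^{\bar b})\,dy$. ∎

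*Proof of Lemma 2.8.* Applying (4.5) with $p$ and $p+1$ gives
$$|\mathcal Ff(u)|\le C(1+|u|)^{-p},\qquad|(\mathcal Ff)'(u)|\le C(1+|u|)^{-p-1}.$$
Since $W_m$ vanishes for $|u|>\pi m$, it follows that $|W_m'(u)|\le C(1+|u|)^{-p-1}$, uniformly in $m$.

Let $I\in\mathcal I(m)$ have left endpoint $t$. On $I$ we have $1+t\le1+u\le2(1+t)$. Also $(1+t)^{1/\Lambda}\le e$, so $|I|\ge(1+t)^{2\alpha}/(eR)$. By (4.6) and $\beta\ne1$, we have $Q_I\le\varepsilon^2+C|I|^{-(\beta\wedge1)}$. Consequently
$$\delta_I\le C\varepsilon(1+t)^{\gamma/2}+C\varepsilon^2(1+t)^\beta .$$
Because $\beta\le\gamma$, the first term absorbs the second when $\varepsilon m^{\gamma/2}\le c$. For small $c$ we also obtain $\delta_I\le1/2500$. Hence
$$\tau_m=\sum_{I\in\mathcal I(m)}\frac{\delta_I}{\varepsilon}|I|^{1/2}\|W_m'\|_{L^2(I)}\le C\int_0^{2\pi m+1}(1+u)^{\gamma/2-p-1}du .$$
Replacing the upper limit by $m$ changes only the constant. ∎

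*Proof of Theorem 2.9.* We have $\varepsilon^2\asymp(\log n)/n$. With a small constant $c'>0$, take
$$m^*=\lfloor c'\varepsilon^{-2/(\gamma+2b)}\rfloor\quad\text{if }2p<\gamma,\qquad m^*=\lfloor c'\varepsilon^{-1/p}\rfloor\quad\text{if }2p\ge\gamma .$$
For large $n$, we have $m^*\in\mathcal M$ and Lemma 2.8 applies. In the three cases of the table, it bounds $\tau_{m^*}$ by a constant times $(m^*)^{\gamma/2-p}$, $\log n$ and $1$, respectively. Therefore
$$(m^*)^{-2p-2b}+\varepsilon^2\tau_{m^*}^2\le Cr_n ,\tag{4.9}$$
and Lemma 2.7 completes the proof. ∎

### 4.3 Proof of Theorem 2.10

#### 4.3.1 Preliminaries

As in [14], we perturb a bilateral gamma law. We have $\Psi_0'(u)=-\beta u/(1+u^2)$, and $\mu_0$ has density $\frac\beta2\operatorname{sgn}(x)e^{-|x|}$. So $\mu_0\in\mathcal N$ for large $R$, with $P_\pm$ the one-sided Taylor polynomials.

Under $\mu_0$, an increment is the difference of two independent gamma variables. Its density is
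$$q_0(x)=\Gamma(\beta/2)^{-2}e^{-|x|}\int_0^\infty\big(t(t+|x|)\big)^{\beta/2-1}e^{-2t}dt .$$
Restrict the integral to $[1,2]$ and, for $|x|\le1$, alternatively to $[|x|,2|x|]$. This gives
$$1/q_0(x)\le C|x|^{(1-\beta)_+}e^{3|x|/2}.\tag{4.10}$$

Our alternatives $\mu_v$, indexed by a finite set $V$, differ from $\mu_0$ on a compact set. Write $\varphi_v=\varphi_0e^{D_v}$. This identity extends to the strip $|\operatorname{Im}z|<1$ by [17, Theorem 25.17]. Throughout, $z=u\pm3i/4$ with $u\in\mathbb R$. On these lines,
$$|\varphi_0(z)|\le C(1+|u|)^{-\beta},\qquad|\varphi_0'(z)|\le C(1+|u|)^{-\beta-1}.\tag{4.11}$$
The bounds below show that $\varphi_v-\varphi_0$ is square integrable on these lines. So the law of an increment under $\mu_v$ has a density $q_0+d_v$, and $u\mapsto(\varphi_v-\varphi_0)(z)$ is the Fourier transform of $e^{\mp3x/4}d_v(x)$.

Put $M_{vw}=\int d_vd_w/q_0$. The likelihood ratio of the uniform mixture of the alternatives has second moment
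$$L=|V|^{-2}\sum_{v,w\in V}(1+M_{vw})^{2n}$$
under $\mu_0$. Let $\mathcal R_v$ and $\mathcal R_0$ be the squared risks of an estimator $T$ at $\mu_v$ and $\mu_0$. Average the inequality
$$|\theta(\mu_v)-\theta(\mu_0)|\le\mathbb E_{\mu_v}|T-\theta(\mu_v)|+\mathbb E_{\mu_v}|T-\theta(\mu_0)|$$
over $v$ and apply the Cauchy–Schwarz inequality. We obtain a version of the inequality of Brown and Low [3]:
$$\min_{v\in V}|\theta(\mu_v)-\theta(\mu_0)|\le\max_{v\in V}\mathcal R_v^{1/2}+(L\mathcal R_0)^{1/2}.\tag{4.12}$$

#### 4.3.2 Proof of part (i)

Fix an integer $k\ge\beta$. On $\{1<|x|<2\}$, the function $xf_0$ is not a polynomial. Hence there is a real smooth $\psi$, compactly supported in this set, with
$$\int x^j\psi\,dx=0\quad(0\le j\le k),\qquad\int xf_0\psi\,dx=1 .$$
For small $h\in(0,1)$, take the single alternative
$$\nu_1(dx)=\nu_0(dx)+\kappa h^{b-1}\psi(x/h)\,dx .$$
It is nonnegative if the constant $\kappa>0$ is small enough. We have $D_1(u)=\kappa h^b\mathcal F\psi(hu)$, so $|D_1^{(j)}(u)|\le C(1+|u|)^{-j}$ for $j=0,1,2$. The density of $\mu_1-\mu_0$ is bounded by $C|x|^b$. Thus $\mu_1\in\mathcal N$ for a large $R$ independent of $h$. For small $h$,
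$$\theta(\mu_1)-\theta(\mu_0)=\kappa h^{p+b}.$$

Put $s=h(1+|u|)$. The vanishing moments and the smoothness of $\psi$ give
$$|\mathcal F\psi(hz)|\le C(s^{k+1}\wedge s^{-1}),\qquad|(\mathcal F\psi)'(hz)|\le C(s^k\wedge s^{-1}).$$
With (4.11), it follows that
$$|(\varphi_1-\varphi_0)(z)|+h^{-1}|(\varphi_1-\varphi_0)'(z)|\le Ch^{b+\beta}s^{-\beta}(s^k\wedge s^{-1}).$$
By Plancherel's theorem,
$$\int(1+x^2/h^2)\,e^{3|x|/2}d_1(x)^2dx\le Ch^{2b+2\beta-1}.$$
Now use (4.10) and $|x|^{(1-\beta)_+}\le h^{(1-\beta)_+}(1+x^2/h^2)$. Since $\gamma=2\beta-1+(1-\beta)_+$ for $\alpha=\frac12$, we find
$$M_{11}\le Ch^{2b+\gamma},\qquad L\le\exp(C'nh^{2b+\gamma}).$$

If $h^{2b+\gamma}=1/n$, then $L$ is bounded, and (4.12) proves the first assertion. For the second, take $h^{2b+\gamma}=\eta\log n/(2C'n)$. Then $h^{2p+2b}\asymp r_n$, while $L\mathcal R_0=O(n^{-\eta/2}r_n)$. So (4.12) gives $\mathcal R_1\ge cr_n$ for large $n$. ∎

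#### 4.3.3 Proof of part (ii)

Here $\gamma=2\beta-2\alpha$. Since $\beta>4$, there is an $x_0>0$ with $\beta e^{-x_0}\ge4$ and $\xi=1$ on $[-x_0,x_0]$. Choose an even smooth $\zeta$ supported in this interval, with $0\le\zeta\le1$ and $\zeta=1$ near zero. For large $U$, let
$$\ell=U^{2\alpha},\qquad V=\{U+j\ell:\ j\in\mathbb Z,\ 0\le j<U/\ell\},$$
$$\nu_v(dx)=\nu_0(dx)+\frac{2\cos(vx)\,\zeta(\ell x)}{x}\,dx .$$
These measures are nonnegative. With the odd entire function $S(t)=\int_0^t\mathcal F\zeta$, integration of $D_v'=i\mathcal F(\mu_v-\mu_0)$ gives
$$D_v(u)=iS\Big(\frac{u+v}\ell\Big)+iS\Big(\frac{u-v}\ell\Big).$$

*Membership in the class.* On the real line $D_v$ is purely imaginary, so $|\varphi_v|=|\varphi_0|$. Since $\ell\ge1$, the functions $D_v'$ and $D_v''$ are uniformly bounded. We have $\|D_v'\|_2^2\le C/\ell=CU^{-2\alpha}$, which gives (2.3) for $t\le4U$. For $u\ge4U$ we have $|D_v'(u)|\le C/u$, which gives (2.3) for $t>4U$. Hence $\mu_v\in\mathcal N$ for a large $R$ independent of $U$.

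*Separation.* Since $U/\ell\to\infty$, formula (4.5) gives, uniformly in $v\in V$,
$$\theta(\mu_v)-\theta(\mu_0)=2(c_+-c_-)\int_0^\infty x^{p-1}\zeta(\ell x)\cos(vx)\,dx\sim2(c_+-c_-)\Gamma(p)\cos(\pi p/2)\,v^{-p}.$$
By the assumptions on $c_\pm$ and $p$, its modulus is at least $cU^{-p}$.

*The likelihood ratio.* On the strip $|\operatorname{Im}t|\le1$, the function $\mathcal F\zeta$ decays faster than any power, and $S(t)\to\pm\pi$ as $\operatorname{Re}t\to\pm\infty$. So $|e^{iS(t)}+1|\le C_k(1+|t|)^{-k}$ on this strip, for every $k$. With
$$\omega_v(u):=\big(1+\big||u|-v\big|/\ell\big)^{-1},$$
it follows that $|e^{D_v(z)}-1|\le C_k\,\omega_v(u)^k$.

For $|u|\le U/2$ we have $\omega_v(u)\le2U^{2\alpha-1}$. Choose $k$ with $(k-2)(1-2\alpha)\ge\beta$. Using the decay in (4.11) for $|u|>U/2$, we obtain for all $u$
$$|(\varphi_v-\varphi_0)(z)|\le CU^{-\beta}\omega_v(u)^2 .$$
Moreover, $\sum_v\omega_v^2\le C$ and $\int\omega_v^2\,du\le4\ell$. For real numbers $y_v$, inequality (4.10), Plancherel's theorem and the Cauchy–Schwarz inequality give
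$$\sum_{v,w}y_vy_wM_{vw}\le CU^{-2\beta}\int\Big(\sum_v|y_v|\omega_v^2\Big)^2du\le\lambda\sum_vy_v^2,\qquad\lambda:=C'U^{-\gamma}.$$
Thus the eigenvalues of the Gram matrix $M$ lie in $[0,\lambda]$. In particular, $|M_{vw}|\le\lambda$ and $\sum_{v,w}M_{vw}^2\le|V|\lambda^2$. Therefore
$$L\le1+2ne^{2n\lambda}|V|^{-2}\sum_{v,w}|M_{vw}|\le1+2n\lambda\,e^{2n\lambda}|V|^{-1/2}.$$

Choose $U$ such that $2n\lambda=\kappa\log n$, where $\kappa=(1-2\alpha)/(4\gamma)$. Then $U\asymp(n/\log n)^{1/\gamma}$ and $|V|^{1/2}\ge c(n/\log n)^{2\kappa}$, so $L\to1$. By (4.12), the maximal risk is at least $cU^{-2p}\asymp r_n$. ∎

### 4.4 Proofs of the main results of Section 3

*Proof of Theorem 3.1.* We work on the event of Theorem 2.5 and fix $m\in\mathcal M$. There $A(m)\le B_m$, so
$$A(\hat m)+s_{\hat m}\le B_m+s_m .$$
If $\hat m\le m$, the definition of $A(\hat m)$ gives
$$|\hat\theta_{\hat m}-\theta_m|\le A(\hat m)+s_{\hat m}+2s_m\le B_m+3s_m .$$
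If $\hat m>m$, then
$$|\hat\theta_{\hat m}-\theta_m|\le s_{\hat m}+B_m\le2B_m+s_m .$$
Also $|\theta_m-\theta|\le B_m+|\theta_{m_n}-\theta|$. Since $|\theta|\le n$, the projection onto $[-n,n]$ does not increase the error. The bound on $s_m$ now gives the first assertion. The complementary event contributes at most $(2n)^2n^{-3}=4/n$ to the squared risk, which gives the second. ∎

*Proof of Theorem 3.2.* Part (i) follows from Theorems 3.1 and 2.9, since $|\theta|\le C_*$ and $B_m\le2\sup_{k\ge m}|\theta-\theta_k|$.

For part (ii), let $\alpha_j=j/(2\Lambda)$, $j=0,\dots,\Lambda$. Compute $\hat\theta_m^{\,j}$ and $s_m^j$ with the partition $\mathcal I_{\alpha_j}$, and put
$$\mathcal J_j:=\big\{t\in[-C_*,C_*]:\ |t-\hat\theta_m^{\,j}|\le s_m^j+C_*m^{-p}\ \text{ for all }m\in\mathcal M\big\}.$$
Let $\mathcal J$ be the last nonempty interval in the decreasing sequence
$$[-C_*,C_*],\quad\mathcal J_0,\quad\mathcal J_0\cap\mathcal J_1,\quad\dots,\quad\mathcal J_0\cap\dots\cap\mathcal J_\Lambda .$$
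Define $\theta^*$ as the projection onto $\mathcal J$ of the estimator $\hat\theta$ computed with $\mathcal I_{1/2}$.

Let $\mu\in\mathcal N(\alpha,\beta,b,R)$, and let $j^*$ be the largest index with $\alpha_{j^*}\le\alpha$. For large $n$, all partitions with $j\le j^*$ are admissible. Outside an event of probability $(\Lambda+1)n^{-3}$, the conclusion of Theorem 2.5 holds for all of them. The exceptional event contributes $o(1/n)$ to the risk, because $|\theta^*-\theta|\le2C_*$.

Outside that event, Lemma 2.7 gives $\theta\in\mathcal J_0\cap\dots\cap\mathcal J_{j^*}$. Hence $\theta$ and $\theta^*$ both lie in $\mathcal J_{j^*}$, and
$$|\theta^*-\theta|\le2\big(130\,\varepsilon\tau_{m^*}+C_*(m^*)^{-p}\big),$$
with $\tau_{m^*}$ computed from $\mathcal I_{\alpha_{j^*}}$. For $b=0$, the claim follows from (4.9).

For $\alpha=\frac12$ we have $j^*=\Lambda$, so $\theta\in\mathcal J$. Then $|\theta^*-\theta|\le|\hat\theta-\theta|$, and the claim follows from part (i). ∎
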